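# The Pseudo-Weight Spectrum of Long Hamming Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limiting AWGN pseudo-weight spectrum of the Hamming code of length $2^r-1$, described by its $r$-row parity-check matrix. The fundamental cone has $(4r^2+2r+2)\,2^{r(r-1)}/r!$ generators, up to an exponentially small relative error. As $r\to\infty$, almost all of them have pseudo-weight $6+O(r^{-1/2})$. There are smaller peaks at $5$, $8$ and $9$, and only an exponentially small fraction of the generators lies outside these four peaks. The concentration at $6$ persists under random shortening to lengths much larger than $2^{r/2}$. We also prove that every parity-check matrix with distinct nonzero columns has minimum pseudo-weight at least $3$, and we count exactly the generators of the Hamming cone that attain this value.

## I. Introduction

The errors of Feldman's linear programming (LP) decoder [6] are governed by the generators of the fundamental cone of Koetter and Vontobel [12]. The histogram of their pseudo-weights is called the pseudo-weight spectrum. Chaichanavong and Siegel [3] computed it for the $(7,4)$ and $(15,11)$ Hamming codes on the additive white Gaussian noise (AWGN) channel. The two histograms are irregular, and they range over $[3,4]$ and $[3,5]$. We ask what becomes of them as the length grows.

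The later work on this question that we know of concerns individual codes or coarser objects. Lifshitz and Be'ery [8] found $1185$ generators of pseudo-weight $3$ for the Hamming code of length $31$, and Gidon and Be'ery [7] reported $11551$ at length $63$. These papers also give complete spectra for the extended Golay code and a BCH code of length $31$. Zumbrägel, Skachek and Flanagan [15] studied all codes of length at most $9$ by computer, and observed that minimum distance at least $3$ forces pseudo-weight at least $3$. For Hamming codes of arbitrary length, Abdel-Ghaffar and Weber [1] enumerated the stopping sets, which are the supports of the vectors in the cone.

In Section III we prove the lower bound $3$ for all lengths and obtain a formula that explains the numbers above. Our main result is in Section IV. Almost every generator of a long Hamming code consists of three large entries close to $2,1,1$ and many small entries with sum $2$, so its pseudo-weight is close to $6$. In Section V we extend this to randomly shortened codes of length much larger than $2^{r/2}$.

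## II. The Fundamental Cone and Its Generators

The *fundamental cone* $K(H)$ of a $0$-$1$ matrix $H$ consists of the vectors $x\ge0$ such that, within the support of each row, no entry of $x$ exceeds the sum of the others. Its *generators* are its extreme rays. The *pseudo-weight* of $x\neq0$ is
$$p(x)=(\mathbf 1^Tx)^2/\|x\|^2 .$$
Here $\|\cdot\|$ is the Euclidean norm, or the operator norm for a matrix. We write $H_r$ for the matrix whose columns are the $n=2^r-1$ nonzero binary vectors of length $r$. Up to column order, it is the only $r$-row parity-check matrix of the Hamming code.

Take a nonzero vector of $K(H)$, scale it to have sum $1$, and list its nonzero entries as $x_1\ge\cdots\ge x_s$, breaking ties by column index. We call $x=(x_1,\ldots,x_s)$ its *profile*. The corresponding columns of $H$, in this order, form its *sorted matrix* $M$.

The *leader* of a nonzero row of $M$ is the position of its first $1$. The row is *tight* if the entry of $x$ at the leader equals the sum of the entries at the other ones of the row. If a different inequality of the row is active, then the row has exactly two ones, and we get the same equation. Hence the vector is a generator if and only if the equations of its tight rows have rank $s-1$.

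For a generator of $K(H_r)$ we therefore have $s=r+1-t$ with $t\ge0$, and at most $t$ rows fail to be tight.

## III. Generators of Minimum Pseudo-Weight

Let $\omega_0=(1,1,1)$, and let $\omega_k=(3\cdot2^{k-1},\ldots,6,3,1,1,1)$ for $k\ge1$.

**Theorem 1.** *Suppose that the columns of $H$ are distinct and nonzero. Then every nonzero vector of $K(H)$ has pseudo-weight at least $3$. Equality holds if and only if its profile is proportional to some $\omega_k$.*

*Proof:* Let $x$ be the profile and put $S_l=x_l+\cdots+x_s$, with $S_{s+1}=0$. Then
$$S_1^2-3\|x\|^2=\sum_{l=1}^s 2x_l(S_{l+1}-x_l).\tag{1}$$
Let $j$ be the first index with $x_j>S_{j+1}$. Since the first column of $M$ is nonzero, $j\ge2$.

Some row of $M$ contains exactly one of the positions $j-1$ and $j$. Let $i$ be its leader. If $i\ge j-1$, the inequality of this row gives $x_j\le x_i\le S_{j+1}$, a contradiction. So $i\le j-2$, and the same inequality gives $x_i\le S_{i+1}-x_j$.

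The terms of (1) with $l<j$ are nonnegative, and the term $l=i$ is at least $2x_ix_j\ge2x_j^2$. The terms with $l\ge j$ add up to
$$S_j^2-3\sum_{l\ge j}x_l^2\ \ge\ S_j^2-3x_j^2-3S_{j+1}^2=-2x_j^2+2S_{j+1}(x_j-S_{j+1}).$$
Thus (1) is nonnegative.

Equality forces $S_{j+1}=0$, $x_i=x_j$, $S_{i+1}=2x_j$, and $x_l=S_{l+1}$ for $l<i$. Then $j=s$, $i=s-2$, and $x$ is proportional to $\omega_{s-3}$. Conversely, (1) vanishes for each $\omega_k$. ∎

**Theorem 2.** *Let $\nu_r$ be the number of generators of $K(H_r)$ with pseudo-weight $3$. Then*
$$\sum_{r\ge2}\nu_r\frac{\xi^r}{r!}=\frac{e^{5\xi}-3e^{3\xi}+2e^{2\xi}}{6(2-e^\xi)},\qquad \nu_r\sim\frac{4\,r!}{3(\ln2)^{r+1}} .$$

*Proof:* Every vector of pseudo-weight $3$ in the cone is a generator. Indeed, if $y$ and $z$ are non-proportional vectors of the cone, Theorem 1 gives $\|y+z\|<\|y\|+\|z\|\le\mathbf 1^T(y+z)/\sqrt3$.

The rows whose inequalities hold for $\omega_k$ are of two kinds. There are $k$ long rows, the $l$-th having ones in position $l$ and all later positions. There are also the rows supported on the last three positions, with patterns $000$, $111$, $110$, $101$, $011$.

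A matrix made of these rows has distinct nonzero columns if and only if every long row occurs and at least two of the three patterns of weight two occur. The exponential generating function of such matrices, by number of rows, is
$$(e^\xi-1)^k\,e^{2\xi}\left[(e^\xi-1)^3+3(e^\xi-1)^2\right].$$
Each generator corresponds to $3!$ matrices. Summing over $k$ gives the formula, and the simple pole at $\xi=\ln2$ gives the asymptotics. ∎

For $r=3,4,5,6$ we obtain $13$, $127$, $1185$, $11551$, in agreement with [3], [7], [8]. The term $k=0$ is the known number of stopping sets of size three [1]. The code has only $n(n-1)/6$ codewords of weight $3$, whereas $\nu_r$ grows faster than every power of $n$.

## IV. The Limiting Spectrum

Put
$$Z=2^{r(r-1)}/r!.$$
We call a set of generators *negligible* if its size is $O(e^{-cr}Z)$. Throughout, $c$ is a positive constant that may change from line to line, and $r$ is large.

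**Table I. The four families of generators**

| type $u$ | pseudo-weight | size divided by $Z$ | row patterns $T_u$ |
|---|---|---|---|
| $(2,1,1)$ | $6$ | $4r(r-1)$ | $010,\ 001,\ 110,\ 101$ |
| $(2,1)$ | $5$ | $4r$ | $01,\ 11$ |
| $(1,1)$ | $8$ | $2r$ | $10,\ 01$ |
| $(1)$ | $9$ | $2$ | $1$ |

**Theorem 3.** *Apart from a negligible set, the generators of $K(H_r)$ form four families. Their sizes are those in Table I, up to factors $1+O(e^{-cr})$. A generator of type $u$ has $r+1$ nonzero entries. After ordering and scaling, they form a vector $(v,z)$ with*
$$\|v-u\|=O(r^{-1/2}),\qquad \mathbf 1^Tz=2,\qquad\|z\|=O(r^{-1/2}).$$
*In particular, its pseudo-weight is within $O(r^{-1/2})$ of the value in Table I. All implied constants are absolute.*

The idea of the proof is that the largest entries of a typical generator must make a random row as likely as possible to be tight. We first solve this extremal problem and show that other profiles are rare. We then count the generators near each solution by a sign symmetry, in the manner of Wendel [14] (see [10] for discrete distributions).

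A *random* $0$-$1$ or sign matrix has independent uniform entries. The *density* of a set of matrices or patterns is its probability under this distribution. We write $\hat M$ for $M$ with each $0$ replaced by $-1$, and $\mathrm h_2$ for the binary entropy function. We use four known facts.

* **(F1)** The convex hull of $d+1$ i.i.d. points of $\mathbb R^d$ contains the origin in its interior with probability at most $2^{-d}$. Wagner and Welzl [13] prove this for absolutely continuous laws. The event is open, so the general case follows by adding vanishing Gaussian noise and applying Fatou's lemma.
* **(F2)** Let an $r\times r$ matrix have at most three fixed, linearly independent columns with entries in $\{0,\pm1\}$, and random signs elsewhere. It is singular with probability at most $(2^{-1/2}+o(1))^r$ [2, Cor. 1.2].
* **(F3)** A subspace of $\mathbb R^m$ of dimension at most $k+1$ meets at most $2\sum_{i\le k}\binom{m-1}{i}$ open orthants. This is Schläfli's bound; see [4].
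* **(F4)** There is a constant $C_0\ge1$ such that a random sign matrix with at most $r$ rows and at most $r+1$ columns has norm greater than $C_0\sqrt r$ with probability at most $16^{-r}$ [11, Thm. 4.4.5].

We also need three propositions. The first converts probabilities into numbers of generators. For $s=r+1-t$, put
$$Z_s=2^{rs}/s!\ \le\ 4^rZ\,\big((r+1)2^{-r}\big)^t.\tag{2}$$

**Proposition 4.** *Fix $L\ge0$, and let $s=r+1-t\ge L$. Let $\mathcal F$ be a set of $r\times s$ binary matrices that is closed under permutations of the last $s-L$ columns. Suppose its density is at most $\mu$, where $\mu\ge16^{-r}$. Then at most $\mu\,r^te^{o(r)}Z_s$ generators have their sorted matrix in $\mathcal F$. If membership in $\mathcal F$ depends only on the first $L$ columns, this bound may be multiplied by $2^{-s}$. The term $o(r)$ depends only on $L$.*

*Proof:* Consider such a generator, and suppose that $\ell$ positions after the first $L$ are leaders. List the first $L$ columns, then these $\ell$ columns in their original order, and then the other $m=s-L-\ell$ columns in any order. This produces $m!$ matrices of $\mathcal F$, and in each of them the leader of a row is still its first $1$.

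Choose a set $R$ of $s-1$ tight rows with independent equations. Any one of the matrices, together with $R$, determines the generator. There are $\binom rt\le r^t$ possible sets $R$. Hence the number of generators with a given $\ell$ is at most
$$r^t\,s^{L+\ell}\,Z_s\,P_\ell ,$$
where $P_\ell$ is the maximum over $R$ of the density of the matrices so produced.

Each of the columns $L+1,\ldots,L+\ell$ holds the first $1$ of some row, so $P_\ell\le r^\ell2^{-\ell(\ell+1)/2}$. The values $\ell>r^{2/3}$ therefore contribute at most $r^tZ_s2^{-\Omega(r^{4/3})}$, which is smaller than both claimed bounds. For $\ell\le r^{2/3}$ we have $s^{L+\ell}=e^{o(r)}$ and $P_\ell\le\mu$. This proves the first bound.

For the second, it suffices to show that $P_\ell\le\mu2^{1-m}$, and we may assume $m\ge2$. Condition on the first $L+\ell$ columns. The equations of $R$ read $Bv=Dz$, where $B$ is now fixed and $D$ is a random $0$-$1$ matrix with $m$ columns. They must have rank $s-1$ and a positive solution. In particular, the columns of $B$ must be independent.

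Project the columns of $D$ onto the orthogonal complement of the column space of $B$, which has dimension $m-1$. We get $m$ i.i.d. points that must span this space and satisfy a linear relation with positive coefficients. The origin is then interior to their convex hull. By (F1), this has probability at most $2^{1-m}$. ∎

Next we state the extremal problem. Let $Y$ be the set of nonincreasing nonnegative sequences with sum at most $1$. It is closed in $\ell^2$, and it is compact because $y_i\le1/i$. Profiles, padded with zeros, belong to $Y$. For a $0$-$1$ sequence $a$ and $y\in Y$, define
$$F(a,y)=1+\sum_i(2a_i-1)y_i-4\max_i a_iy_i .$$
If $x$ is a profile and $a$ is a tight row, then $F(a,x)=0$. Let $q(y)$ be the probability that $F(a,y)=0$ for a random $a$. For each type $u$, put $y_u=u/(\mathbf 1^Tu+2)$. Direct substitution shows that $F(a,y_u)=0$ exactly when $a$ begins with a pattern in the set $T_u$ of Table I.

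**Proposition 5.** *For all $y\in Y$ we have $q(y)\le1/2$. The inequality is strict unless $y$ is one of the four points $y_u$ or one of $(1)$, $(\frac12,\frac12)$, $(\frac13,\frac13,\frac13)$.*

*Proof:* Let $I$ be the support of $a$. The equation $F(a,y)=0$ says that $f(I)=\tau$, where
$$f(I)=2\max_{i\in I}y_i-\sum_{i\in I}y_i,\qquad f(\emptyset)=0,\qquad\tau=\tfrac12\Big(1-\sum_iy_i\Big).$$
Clearly $q(0)=0$. If $y$ has infinite support, condition on $\min I$. By Erdős [5], a random subset sum of $N$ positive numbers takes any given value with probability $O(N^{-1/2})$. Letting $N\to\infty$ gives $q(y)=0$.

Now suppose that $y$ has $h$ nonzero entries, and rescale $y$ and $\tau$ so that $y_h=1$. Pair each $I\subseteq\{1,\ldots,h-1\}$ with $I\cup\{h\}$. We have $f(\{h\})=1$, and $f(I\cup\{h\})=f(I)-1$ when $I\ne\emptyset$. At most one member of each pair solves the equation, so $q(y)\le1/2$. Equality requires $\tau\in\{0,1\}$ and $f(I)\in\{\tau,\tau+1\}$ for every nonempty $I\subseteq\{1,\ldots,h-1\}$.

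Case 1: $\tau=1$. The singletons show that $y_1,\ldots,y_{h-1}\in\{1,2\}$, and the sets of size two show that these entries are distinct. This leaves the four types $u$.

Case 2: $\tau=0$. The singletons show that all nonzero entries equal $1$. A set of size three would have $f=-1$, so $h\le3$. ∎

The third proposition is a variant of the standard estimate for compressible vectors [9]. It is proved in the appendix.

**Proposition 6.** *There is a constant $c_1>0$ with the following property for large $r$. Let $G$ be a random $r'\times m$ sign matrix with $r/2\le r'\le r$ and $m\le r$. Let $W\subseteq\mathbb R^{r'}$ be a fixed subspace of dimension at most $3$. With probability at least $1-e^{-c_1r}$, every $z$ with $Gz\in W$ satisfies*
$$\|z\|_1\ge c_1\sqrt r\,\|z\|.\tag{3}$$

A subspace on which (3) holds will be called *spread*.

### A. Locating the Profiles

**Lemma 7.** *Let $y\in Y$, $\rho>q(y)$ and $\theta>0$. There are $L$, $\delta>0$ and a set $T\subseteq\{0,1\}^L$ of density less than $\rho$ with the following property. Suppose that $M$ has $r$ rows and at least $L$ columns, and $\|\hat M\|\le C_0\sqrt r$. Suppose that $x\in Y$ is supported on the column positions of $M$, and $\|x-y\|<\delta$. Then all but at most $\theta r$ of the rows $a$ with $F(a,x)=0$ begin with a pattern in $T$.*

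*Proof:* Choose $\eta>0$ with $\Pr(|F(a,y)|\le2\eta)<\rho$. Choose $\delta$ with $2\delta(C_0+4)\le\eta\sqrt\theta$, and then $L$ with $\sum_{i>L}y_i\le\min\{\delta,\eta/5\}$. Let $y'$ be $y$ truncated after $L$ entries, and let $T$ consist of the patterns with $|F(a,y')|\le\eta$. Since $|F(a,y)-F(a,y')|\le\eta$, its density is less than $\rho$.

The differences $F(a,x)-F(a,y')$, over the rows of $M$, form a vector of norm at most $(C_0+4)\sqrt r\,\|x-y'\|\le\eta\sqrt{\theta r}$. So at most $\theta r$ of them exceed $\eta$ in absolute value. ∎

Let $N_s$ be the number of generators with support size $s$. The weights $2^{rt/2}$ in the next lemma are needed only in Section V.

**Lemma 8.** *We have $\sum_{t\ge1}2^{rt/2}N_{r+1-t}=O(e^{-cr}Z)$. Moreover, for each fixed $\delta>0$, the generators whose profile is at distance at least $\delta$ from all four points $y_u$ are negligible.*

*Proof:* Proposition 4 with $L=0$ and $\mu=1$, together with (2), gives
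$$N_{r+1-t}\le e^{o(r)}\,2^rZ\,\big(2r(r+1)2^{-r}\big)^t .$$
This settles the terms with $t\ge3$.

Let $t\le2$. By (F4) and Proposition 4, at most $16^{-r}e^{o(r)}Z_s$ generators have $\|\hat M\|>C_0\sqrt r$.

Fix $y\in Y$ and numbers $\rho'>\rho>\max\{q(y),1/8\}$. Given a pattern set of density at most $\rho$, the probability that all but $\theta r+2$ rows of a random matrix begin in that set is at most $2^{\mathrm h_2(\theta)r+o(r)}\rho^{(1-\theta)r}$. For small $\theta$ this is at most $\rho'^{\,r}$. Lemma 7 and the second bound of Proposition 4 now show that some neighborhood of $y$ contains the profiles of at most
$$(\rho'/2)^re^{o(r)}Z_s\le(2\rho')^r\,2^{-rt}e^{o(r)}Z\tag{4}$$
generators of support size $s$.

By Proposition 5 we may always take $\rho'=0.6$. Finitely many of these neighborhoods cover $Y$, and $1.2<\sqrt2$. This settles $t=1,2$ and proves the first assertion.

Now let $t=0$. By compactness, it suffices to find, for each $y$ other than the four points $y_u$, a neighborhood whose generators are negligible. If $q(y)<1/2$, use (4) with $\rho'<1/2$. The points $(1)$ and $(\frac12,\frac12)$ have neighborhoods containing no profile, since $\|x\|^2\le1/3$ by Theorem 1.

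Finally, suppose that $x$ is within $0.01$ of $(\frac13,\frac13,\frac13)$. Its entries after the third add up to less than $0.03$. Every row is tight, so it has either zero or two ones in the first three positions. Let $x'$ be $(x_4,\ldots,x_s)$ scaled to have sum $1$. A row of the form $(0,0,0,a')$ satisfies $F(a',x')=0$.

Cover $Y$ by finitely many balls from Lemma 7 with $\rho=0.6$. If $x'$ lies in a given ball and $\|\hat M\|\le C_0\sqrt r$, apply the lemma to the last $s-3$ columns. It shows that all but $\theta r$ rows of $M$ begin in a fixed pattern set of density at most $3/8+0.6/8=0.45$. For small $\theta$, the argument for (4) therefore applies with $\rho'=0.46$. ∎

### B. Removing Irregular Rows

From now on $s=r+1$. Fix a type $u$ of length $h$, and put $m=r+1-h$. Split an $r\times(r+1)$ binary matrix as $M=[A\ D]$, where $A$ has $h$ columns. Split vectors as $x=(v,z)$ in the same way.

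A row is *regular* if it begins with a pattern in $T_u$. Let $G$ consist of the regular rows of $\hat D$. Let $B$ consist of the regular rows of $A$, with every $1$ except the first in each row changed to $-1$. Table I shows that $Bu=\mathbf 1$. The equations of the regular rows can therefore be written as
$$B\big(2v-(\mathbf 1^Tz)u\big)=Gz.\tag{5}$$
The projection of their solution space onto the coordinates $z$ is
$$V=\{z\in\mathbb R^m\mid Gz\text{ lies in the column space of }B\}.$$
Complementing a column of $D$ reflects $V$ in the corresponding coordinate. This is the sign symmetry mentioned above.

**Lemma 9.** *For sufficiently small fixed $\delta>0$, the generators with $s=r+1$, $\|x-y_u\|<\delta$ and at least one irregular row are negligible.*

*Proof:* We may assume that $\|\hat M\|\le C_0\sqrt r$ and $\delta\le1/72$. Let $a$ be an irregular row, and let $g$ be the corresponding row of $\hat D$. The number $F(a,y_u)$ is a nonzero integer multiple of $2/(\mathbf 1^Tu+2)\ge1/3$, whereas $F(a,x)=0$. Hence
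$$|gz|\ge1/3-(\sqrt3+4)\delta\ge1/4 .$$
Since $\|z\|<\delta$, the number $k$ of irregular rows is at most $\theta r$, where $\theta=16C_0^2\delta^2$. The $r$ equations of the generator are independent, so $\dim V\le k+1$.

Thus $M$ lies in the set $\mathcal F$ of matrices with the following properties: $1\le k\le\theta r$; $\dim V\le k+1$; and $V$ contains a positive $z$ with $\|z\|_1\le1$ and $|gz|\ge1/4$, where $g$ comes from the first irregular row. We bound the density of $\mathcal F$, taking $\theta<1/2$.

A random row is regular with probability $1/2$, so $k\le\theta r$ has probability at most $2^{-r+\mathrm h_2(\theta)r}$. Condition on such an $A$. By (F3), if $\dim V\le k+1$, then at most a fraction
$$\beta=2^{1-m+\mathrm h_2(\theta)r}$$
of the $2^m$ reflections of $V$ contain a positive vector. Reflections preserve dimension and the property of being spread.

Case 1: $V$ is not spread. By Proposition 6, this case contributes conditional probability at most $\beta e^{-c_1r}$.

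Case 2: $V$ is spread. Then $\|z\|\le1/(c_1\sqrt r)$, so the projection of $g$ onto $V$ has norm at least $c_1\sqrt r/4$. Take a $\frac12$-net of the unit sphere of $V$ with at most $5^{k+1}$ points. One of its points $w$ has $gw\ge c_1\sqrt r/8$. Since $g$ is independent of $V$, Hoeffding's inequality bounds the contribution by $\beta\,5^{k+1}e^{-c_1^2r/128}$.

For small $\theta$, the density of $\mathcal F$ is therefore $O(4^{-r}e^{-cr})$. The lemma follows from (2) and the first bound of Proposition 4, with $L=h$. ∎

### C. Counting the Four Families

*Proof of Theorem 3:* Let $\mathcal M_u$ be the set of $r\times(r+1)$ matrices all of whose rows are regular. Since $|T_u|=2^{h-1}$, it has $2^{r^2}$ members. Call a member *good* if it satisfies these conditions:

1. Each pattern of $T_u$ occurs in at least $r/10$ rows of $A$.
2. $\|G\|\le C_0\sqrt r$, and $V$ is spread.
3. Deleting any one column of $G$ from $[B\ G]$ leaves a nonsingular matrix.
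4. No column of $D$ is constant, and none is equal or complementary to another column of $M$.

The signed patterns of $T_u$ span $\mathbb R^h$. Condition 1 thus implies that $B$ has rank $h$ and least singular value at least $c\sqrt r$. By Hoeffding's inequality, (F4), Proposition 6, (F2) and union bounds, all but a fraction $O(e^{-cr})$ of $\mathcal M_u$ is good.

Call a member *positive* if $V$ is a line spanned by a positive vector. Complementing columns of $D$ divides $\mathcal M_u$ into classes of size $2^m$ and preserves goodness. Every class has at most two positive members. For a good matrix, condition 3 shows that $V$ is a line spanned by a vector with no zero entry. So a good class has exactly two positive members, and the number of good positive matrices is
$$(1-O(e^{-cr}))\,2^{r^2+1-m}.\tag{6}$$

Take one of them, and let $(v,z)$ solve (5) with $z>0$ and $\mathbf 1^Tz=2$. Condition 2 gives $\|z\|=O(r^{-1/2})$. Then $2B(v-u)=Gz$ gives $\|v-u\|=O(r^{-1/2})$, so $v>0$.

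In each row, one entry of $(v,z)$ equals the sum of the others, which implies all the inequalities of that row. The equations have rank $r$ by condition 3. The columns are distinct and nonzero by conditions 1 and 4. Placing $(v,z)$ on these columns of $H_r$ therefore gives a generator. The generators so obtained form the family of type $u$. The four families are disjoint, since their pseudo-weights differ.

A member of the family determines the columns of $A$ as those carrying its $h$ largest entries. It determines their order up to the $\kappa_u$ permutations that fix $u$, where $\kappa_u=2$ for $(1,1)$ and $(2,1,1)$, and $\kappa_u=1$ otherwise. These permutations, and all permutations of the columns of $D$, preserve goodness and positivity. So each member arises from exactly $\kappa_um!$ matrices. By (6), the family has size
$$(1-O(e^{-cr}))\,\frac{2^h\,r!}{\kappa_u\,(r+1-h)!}\,Z,$$
as in Table I.

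It remains to bound the other generators. By Lemmas 8 and 9, we need only consider those whose sorted matrix lies in some $\mathcal M_u$. This matrix is positive. If it is good, the generator belongs to the family of type $u$. If it is not, permuting the columns of $D$ gives $m!$ positive matrices that are not good, and each determines the generator. There are $O(e^{-cr})2^{r^2+1-m}$ such matrices in all, so these generators are negligible. ∎

## V. Shortened Hamming Codes

The dominant family uses a pair of complementary columns. A random set of many more than $2^{r/2}$ columns contains many such pairs, and this is enough to preserve the limit.

**Theorem 10.** *Form $H$ by keeping each column of $H_r$ independently with probability $\pi$, where $\pi2^{r/2}\to\infty$. With probability tending to $1$, the cone $K(H)$ has $(4+o(1))r^2\pi^{r+1}Z$ generators, and all but a fraction $o(1)$ of them have pseudo-weight $6+O(r^{-1/2})$.*

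*Proof:* The cone $K(H)$ is a face of $K(H_r)$. Its generators are those of $K(H_r)$ whose support is kept. Let $X$ count the surviving generators of type $u=(2,1,1)$. Then $\mathbb EX=(4+o(1))r^2\pi^{r+1}Z$. By Theorem 3 and Lemma 8, the expected number of other survivors is $O(r\pi^{r+1}Z)$. By the inequalities of Markov and Chebyshev, it suffices to show that $\mathbb EX^2\le(1+o(1))(\mathbb EX)^2$.

Let $S$ and $S'$ be the supports of two independent uniform members of the family. Then
$$\frac{\mathbb EX^2}{(\mathbb EX)^2}=\mathbb E\,\pi^{-|S\cap S'|}\le1+\max_S\sum_{\emptyset\ne I\subseteq S}\pi^{-|I|}\Pr(I\subseteq S').\tag{7}$$
We may take $S'$ to be the column set of a uniform good positive matrix. In $\mathcal M_u$, the third column is the complement of the second, and the other $r$ columns are arbitrary.

Prescribe the columns in $j$ given positions. At most $2^{r^2-rj}$ matrices comply, unless positions $2$ and $3$ are both prescribed, in which case the bound is $2^r$ times larger. Complementing the unprescribed columns of $D$ shows that at most a fraction $2^{1-m+j}$ of these matrices is positive. By (6), the prescription has probability at most $2\cdot2^{(1-r)j}$, or $2^r$ times this in the exceptional case.

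There are at most $(r+1)^{2j}$ ways to assign $j$ columns of $S$ to positions. By conditions 1 and 4, $S$ contains only one complementary pair. So at most $2(r+1)^{2(j-2)}$ exceptional assignments have nonzero probability. With $\lambda=2(r+1)^2/(\pi2^r)$, the sum in (7) is at most
$$2\sum_{j\ge1}\lambda^j+\frac{16}{\pi^22^r}\sum_{j\ge0}\lambda^j=o(1).\qquad∎$$

We close with three remarks.

* Theorem 3 is asymptotic, and we have not optimized its constants. Since a generator has pseudo-weight at most $s\le r+1$, the main peak cannot appear in the histograms of [3].

* A basis of $\mathbb F_2^r$ together with its sum is the support of a minimal codeword. The number of these codewords is $\prod_{i=0}^{r-1}(2^r-2^i)/(r+1)!=\Theta(2^rZ/r)$. They outnumber all generators by a factor of order $n/\log^3n$, so almost no minimal codeword is a generator.

* Describe the extended Hamming code by adding a zero column and then an all-ones row to $H_r$. Its cone is $\{(x_0,x)\mid x\in K(H_r),\ 0\le x_0\le\mathbf 1^Tx\}$. Each generator of $K(H_r)$ with pseudo-weight $p$ gives two generators, with pseudo-weights $p$ and $4p/(p+1)$. The limiting spectrum thus has two equal peaks, at $6$ and $24/7$.

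## Appendix: Proof of Proposition 6

Fix a unit vector $z$, and let $g$ be a row of $G$. We have $\mathbb E(gz)^2=1$ and $\mathbb E(gz)^4\le3$, so the Paley–Zygmund inequality gives $\Pr(|gz|\ge1/2)\ge3/16$. By symmetry, $gz$ is at distance at least $1/2$ from any given number with probability at least $3/32$.

Now fix $w\in\mathbb R^{r'}$. By Hoeffding's inequality, except with probability $e^{-r'/512}$, at least $r'/16$ entries of $Gz-w$ have absolute value at least $1/2$. Hence
$$\Pr\big(\|Gz-w\|\le\sqrt r/12\big)\le e^{-r/1024}.\tag{8}$$

Let $\Sigma$ be the set of unit vectors that violate (3). Put $\varepsilon=1/(30C_0)$ and $\gamma=16c_1^2/\varepsilon^2$. A vector of $\Sigma$ has at most $\gamma r$ entries exceeding $\varepsilon^2/(16c_1\sqrt r)$ in absolute value, and its other entries form a vector of norm at most $\varepsilon/4$.

For $\gamma\le1/2$, the vectors of the unit ball with at most $\gamma r$ nonzero entries can be covered by $2^{\mathrm h_2(\gamma)r}(12/\varepsilon)^{\gamma r}$ balls of radius $\varepsilon/4$. So $\Sigma$ contains an $\varepsilon$-net of at most this size, which is below $e^{r/2048}$ when $c_1$ is small. The ball of radius $C_0\sqrt r$ in $W$ has a $(\sqrt r/30)$-net of bounded size.

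Suppose that $\|G\|\le C_0\sqrt r$ and $Gz\in W$ for some $z\in\Sigma$. Then some points $z'$ and $w$ of the two nets satisfy $\|Gz'-w\|\le\sqrt r/15$. By (8) and (F4), the conclusion of the proposition fails with probability at most $O(e^{-r/2048})+16^{-r}$. This is less than $e^{-c_1r}$ for small $c_1$ and large $r$. ∎
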